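\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage{algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\BE}{\mathcal E}
\newcommand{\rE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\regret}{\operatorname{Regret}}

\title{Non-Linear Reinforcement Learning with Unknown Action Embeddings:\\ Optimal Rates and the Role of Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
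\maketitle

\begin{abstract}
Low Bellman rank makes exploration possible with non-linear value functions, but the standard algorithms pay for the number of actions. Agarwal and Zhang (2022) removed this dependence when the Bellman errors at each state are linear in $d_2$ unknown action features. For horizon $H$, contextual Bellman rank $d_1$ and a complete class of $N$ functions, they find an $\epsilon$-optimal policy in $\tilde O(H^4d_1^2d_2\ln^2N/\epsilon^4)$ episodes. We prove that $\tilde O(H^2d_1d_2\ln N/\epsilon^2)$ episodes suffice under the same assumptions, which is optimal up to logarithms and the dependence on $H$. The main observation is that completeness lets the learner compute an exploration design for the unknown features from the function class alone. We then weaken completeness. If Bellman backups only lie in an auxiliary class, we obtain the rate $d_1^2/\epsilon^3$ and prove that it is tight. If completeness is dropped, $\Omega(N)$ episodes are necessary even for constant $H$, $d_1$ and $d_2$.
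\end{abstract}

\section{Introduction}

An agent that explores with a non-linear value class must use data gathered by one candidate function to test the others. A small Bellman rank \citep{jiang2017} handles the mismatch between the states that different candidates visit. The mismatch between their actions is usually handled by playing one action uniformly at random, which is useless when the action set is very large.

\citet{az2022} proposed a structural substitute for a small action set. They assume that, at each state, Bellman errors are linear in a few features of the action, and they do not reveal these features to the learner. They also let the Bellman factorization vary with an initial context. Their posterior sampling algorithm TS$^3$ has sample complexity of order $\epsilon^{-4}$, and they reach $\epsilon^{-2}$ only when the features are given. They left open whether the general rate can be improved and whether their completeness assumption can be removed. We know of no later improvement in their setting. We therefore study the following question.
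\begin{center}
\emph{How many additional episodes does it cost not to know the action features?}
\end{center}
The answer depends on the form of completeness that is available, as Table~\ref{tbl} shows.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Assumption on backups & Earlier bound & Our upper bound & Lower bound\\\hline
Complete & $H^4d_1^2d_2\ln^2N/\epsilon^4$ & $H^2d_1d_2\ln N/\epsilon^2$ & $d_1d_2\ln N/\epsilon^2$\\\hline
Complete, features known & $H^2d_1d_2\ln^2N/\epsilon^2$ & as above & as above\\\hline
Auxiliary class $\cG$ & -- & $H^3d_1^2d_2\ln|\cG|/\epsilon^3$ & $d_1^2/\epsilon^3$\\\hline
Auxiliary, context-free rank & -- & $H^3d_1^2d_2\ln|\cG|/\epsilon^2$ & --\\\hline
None & -- & -- & $N$\\\hline
\end{tabular}
\caption{\small Episodes needed for an $\epsilon$-optimal policy, up to logarithmic factors. Ranks are per layer. The earlier bounds are from \citet{az2022}. Features are unknown in every row except the second.}
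\label{tbl}
\end{table}

\paragraph{Our Contributions.}
\begin{enumerate}[leftmargin=*]
\item Under the assumptions of the main theorem of \citet{az2022}, we improve the average regret from order $T^{-1/4}$ to order $T^{-1/2}$ (Theorem~\ref{thm:main}). The sample complexity drops by a factor of $H^2d_1\ln N/\epsilon^2$. It is also smaller, by a factor of $\ln N$, than their bound for known features. Like their theorem, ours covers infinite classes and infinite-dimensional embeddings.
\item When backups only belong to an auxiliary class, we prove an $\epsilon^{-3}$ bound through a sharper analysis of two-sample exploration (Theorem~\ref{thm:aux}). The same analysis gives $\epsilon^{-2}$ for the context-free Bellman rank of \citet{jiang2017}.
\item We show that $d_1^2/\epsilon^3$ cannot be improved with an auxiliary class (Theorem~\ref{thm:lower}). The two usual forms of completeness thus have different minimax rates. A simpler version of the construction shows that completeness cannot be dropped (Proposition~\ref{prop:none}).
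\end{enumerate}
Our results are statistical: the algorithms enumerate the function class. Appendix~\ref{app:related} discusses earlier work and the sources of the techniques we use.

\section{Setting}

We consider an episodic MDP with horizon $H$, an arbitrary action set $\cA$, and a state space $\cX$ partitioned into $H$ layers. Each episode begins with an independent context $x^1\sim\cD$, which later states may contain. At step $h$ the agent sees $x^h$, plays $a^h$ and receives $r^h\ge0$, where $\sum_h r^h\le1$. Write $R(\pi)$ for the expected return of a policy, averaged over contexts. Let $\pi_\star$ be an optimal policy, $Q_\star$ the optimal action-value function, and $\regret(\pi)=R(\pi_\star)-R(\pi)$. All functions and selections are assumed measurable.

The learner has a class $\cF$ of $N$ functions $f:\cX\times\cA\to[0,1]$, each defined on all layers and each with a known greedy policy $\pi_f$. Put $f(x)=\sup_af(x,a)$ and $f(x^{H+1})=0$. The backup and the Bellman error of $f$ are
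\[
\cT f(x^h,a^h)=\rE[r^h+f(x^{h+1})\mid x^h,a^h],\qquad \BE_f=f-\cT f.
\]
We allow a known approximation error $\nu\ge0$.

\begin{assumption}[Realizability]\label{ass:real}
Some $f_\star\in\cF$ satisfies $\|f_\star-Q_\star\|_\infty\le\nu$.
\end{assumption}
\begin{assumption}[Completeness]\label{ass:comp}
For every $f\in\cF$, some $g\in\cF$ satisfies $\|g-\cT f\|_\infty\le\nu$.
\end{assumption}

These assumptions cover the possibly infinite classes of \citet{az2022}. Their bound involves the size of a sup-norm $\epsilon'$-cover contained in the class, and the quantity
\[
\kappa(\epsilon')=\sup_f-\ln p_0\{g:\|g-\cT f\|_\infty\le\epsilon'\},
\]
where $p_0$ is a prior, $\epsilon'=O(1/T)$, and the norm ranges over all layers. Whenever their bound is finite, the cover satisfies Assumption~\ref{ass:comp} with error $2\epsilon'$. Iterating this $H$ times gives Assumption~\ref{ass:real} with error $2H\epsilon'$. We can therefore take $\cF$ to be the cover and $\nu=O(H/T)$, which contributes only lower-order terms.

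\section{Structural Conditions}

Both conditions of \citet{az2022} say that a certain matrix has small effective rank, so we state them through one definition.

\begin{definition}[Effective rank]\label{def:rank}
Let $d\ge1$ and $\zeta>0$. A finite matrix $A$ has \emph{effective rank $d$ at tolerance $\zeta$} if $A_{ij}=\langle\psi_i,u_j\rangle$ for vectors such that $\|u_j\|^2\le\zeta^2/d$ for all $j$ and, for every distribution $p$ on the rows,
\[
\tr\big(\Sigma_p(\Sigma_p+I)^{-1}\big)\le d,\qquad\text{where }\Sigma_p=\rE_{i\sim p}\,\psi_i\psi_i^\top .
\]
\end{definition}
The property is preserved when rows and columns are selected, with repetitions allowed. By rescaling, a matrix of rank at most $d$ has it for every $\zeta>0$. In that case we write $\zeta=0$. This is legitimate because neither our algorithms nor our high-probability events depend on $\zeta$.

\begin{assumption}[Contextual Bellman rank]\label{ass:rank}
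For every layer $h$ and context $x^1=c$, the matrix
\[
A^{h,c}(f',f)=\rE_{x^h\sim\pi_{f'}\mid c}\,\BE_f(x^h,\pi_f(x^h)),\qquad f',f\in\cF,
\]
has effective rank $d_1$ at tolerance $\zeta_1$.
\end{assumption}
The \emph{context-free} version, due to \citet{jiang2017}, averages over $x^1$ instead of conditioning on it. Our upper bounds apply to that version too, by reading $c$ as a constant.

\begin{assumption}[Linear embedding]\label{ass:emb}
For every state $x$, the matrix with entries $\BE_f(x,\pi_{f'}(x))$, rows $f'\in\cF$ and columns $f\in\cF$ has effective rank $d_2$ at tolerance $\zeta_2$.
\end{assumption}
The learner knows neither factorization. We call $\nu=\zeta_1=\zeta_2=0$ the \emph{exact case}.

\paragraph{Comparison with the original definitions.} \citet{az2022} assume $\|u_j\|\le B$ and define $K(\lambda)$ as the supremum of $\tr(\Sigma_p(\Sigma_p+\lambda I)^{-1})$. Their effective dimension is $K(\lambda)$ at a scale with $\lambda K(\lambda)\le\varepsilon^2$. Given $d\ge\max\{1,K(\lambda)\}$, put $\lambda'=\lambda K(\lambda)/d\le\lambda$. Then $K(\lambda')\le(\lambda/\lambda')K(\lambda)=d$, so the vectors $\psi_i/\sqrt{\lambda'}$ and $\sqrt{\lambda'}u_j$ satisfy Definition~\ref{def:rank} with $\zeta=\varepsilon B$. In their notation, our tolerances are $\zeta_1=\epsilon_1B_1$ and $\zeta_2=\epsilon_2B_2$, and $d_1,d_2$ bound their per-layer dimensions.

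\section{Optimism with a Difference Design}

Algorithm~\ref{alg} records one transition $(x_t,a_t,r_t,x_t')$ in round $t$. It takes a class $\cG\supseteq\cF$, which equals $\cF$ until Section~\ref{sec:aux}. For $\delta\in(0,1)$, define
\[
\Lambda=\ln\frac{4|\cG|^2}{\delta},\qquad \beta=32\Lambda+6T\nu^2,\qquad
L_t(g,f)=\sum_{s<t}\big(g(x_s,a_s)-r_s-f(x_s')\big)^2 .
\]

\begin{algorithm}[t]
\caption{Optimism with a Difference Design}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Classes $\cF\subseteq\cG$, number of rounds $T$, radius $\beta$, dimension $d_2$.
\STATE Observe $T$ contexts, and let $\hat R(f)$ be the average of $f(x^1)$ over them.
\FOR{$t=1,\dots,T$}
\STATE Set $\cV_t=\{f\in\cF: L_t(f,f)\le\min_{g\in\cG}L_t(g,f)+\beta\}$.
\STATE Let $f_t$ maximize $\hat R$ over $\cV_t$ (over $\cF$ if $\cV_t$ is empty), and set $\pi_t=\pi_{f_t}$.
\STATE Draw $h$ uniformly from $\{1,\dots,H\}$ and start a new episode.
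\STATE Follow $\pi_t$ until reaching a state $x_t$ in layer $h$, and play $a_t\sim\rho_{x_t}$ from \eqref{eq:design}.\label{line:play}
\STATE Record the reward $r_t$ and the next state $x_t'$.
\ENDFOR
\RETURN $\pi_1,\dots,\pi_T$.
\end{algorithmic}
\end{algorithm}

The confidence set and the optimistic choice follow GOLF \citep{jin2021}. Two points need explanation.

\paragraph{A design that uses no features.} Let $\cA_x=\{\pi_f(x):f\in\cF\}$. We explore at $x$ with the distribution on $\cA_x$ given by
\begin{equation}\label{eq:design}
\rho_x\in\operatorname*{argmin}_{\rho}\ \max_{f,g\in\cF,\ a\in\cA_x}\Big\{(f-g)(x,a)^2-2d_2\,\rE_{a'\sim\rho}(f-g)(x,a')^2\Big\}.
\end{equation}
This is a linear program that involves only $\cF$. Assumption~\ref{ass:emb} concerns Bellman errors and does not mention differences $f-g$, so it is not evident that the program has a small value. The link comes from value iteration. Since $\cT^Hf=Q_\star$,
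\begin{equation}\label{eq:tele}
f-Q_\star=\sum_{k=0}^{H-1}(\cT^kf-\cT^{k+1}f)=\sum_{k=0}^{H-1}\BE_{\cT^kf}.
\end{equation}
In the exact case every $\cT^kf$ belongs to $\cF$. Hence every difference $f-g$ is a linear combination of Bellman errors. Conversely, each Bellman error is a difference of two members of $\cF$. The unknown span of the Bellman errors at $x$ is therefore equal to the known span of the differences.

\paragraph{Optimism on average over contexts.} The function $f_t$ is chosen before the context is seen. Each $f_t$ nevertheless defines a policy at every context. We can therefore run a potential argument separately at each context, including those never observed, and average afterwards. This device comes from \citet{xu2020}. It removes the need for the two-timescale estimator of TS$^3$, which is the source of the second factor $\ln N$.

\section{Main Results}

Throughout, $\iota=1+\ln(1+4T^2)$, and $O(\cdot)$ hides absolute constants.

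\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:real}--\ref{ass:emb}, Algorithm~\ref{alg} with $\cG=\cF$ uses $2T$ episodes and, with probability at least $1-\delta$,
\[
\frac1T\sum_{t=1}^T\regret(\pi_t)=O\left(H\sqrt\iota\left[\sqrt{\frac{d_1d_2\ln(2N/\delta)}{T}}+\zeta_1+H\sqrt{d_1}\,\zeta_2+H\sqrt{d_1d_2}\,\nu\right]\right).
\]
\end{theorem}

As in \citet{az2022}, the bound concerns the returned greedy policies and not the rewards collected during exploration. Since regret lies in $[0,1]$, taking $\delta=1/T$ also gives a bound in expectation.

\begin{corollary}[Finite dimensions]
In the exact case, the uniform mixture of $\pi_1,\dots,\pi_T$ is $\epsilon$-optimal with probability at least $1-\delta$ after $\tilde O(H^2d_1d_2\ln(2N/\delta)/\epsilon^2)$ episodes.
\end{corollary}

The number of contexts does not appear, so the same bound holds for any mixture of such MDPs indexed by the context. The improvement persists in infinite dimensions.

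\begin{corollary}[Polynomial spectral decay]
Let $\nu=0$, $q\in(0,1)$ and $D\ge1$. Suppose Assumptions~\ref{ass:rank} and~\ref{ass:emb} hold at every tolerance $\zeta\le1$ with effective rank $D\zeta^{-2q/(1-q)}$. For fixed $H$ and $D$, and a suitable input $d_2$, the bound in Theorem~\ref{thm:main} is $\tilde O\big((\Lambda/T)^{(1-q)^2/2}\big)$.
\end{corollary}
\begin{proof}
We may assume $\Lambda\le T$. Let $\epsilon=(\Lambda/T)^{(1-q)^2/2}$, $\zeta_1=\epsilon$ and $\zeta_2=\epsilon^{1/(1-q)}$. Then $\sqrt{d_1}\zeta_2=\sqrt D\epsilon$ and $d_1d_2=D^2\epsilon^{2-2/(1-q)^2}$, so $d_1d_2\Lambda/T=D^2\epsilon^2$.
\end{proof}
The corresponding rate for TS$^3$ is $T^{-(1-q)^2/4}$, so the exponent doubles for every $q$.

A standard bandit construction, given in Appendix~\ref{app:bandit}, shows that the product $d_1d_2\ln N/\epsilon^2$ is necessary up to logarithms.

\begin{proposition}\label{prop:bandit}
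Let $d_1$ be a power of two, $d_2\ge2$ and $m\ge1$ integers, and $\epsilon\le1/16$. There is a family of MDPs satisfying Assumptions~\ref{ass:real}--\ref{ass:emb} exactly for a common class, with $H=1+\log_2d_1$ and $\ln N\le mH\ln(d_1d_2)$, such that any algorithm using at most $md_1d_2/(512\epsilon^2)$ episodes returns a policy of expected regret at least $\epsilon$ on some member.
\end{proposition}

\section{Weaker Forms of Completeness}\label{sec:aux}

Identity~\eqref{eq:tele} applies completeness repeatedly. A common relaxation \citep{chen2019,jin2021} permits only one application.

\begin{assumption}[Auxiliary class]\label{ass:aux}
The learner knows a finite class $\cG\supseteq\cF$ of $[0,1]$-valued functions such that, for every $f\in\cF$, some $g\in\cG$ satisfies $\|g-\cT f\|_\infty\le\nu$.
\end{assumption}

No structural condition is imposed on $\cG$. For example, if completeness holds with a different $g\in\cF$ at each layer, we can take $\cG$ to be the product of the layers of $\cF$, with $\ln|\cG|\le H\ln N$.

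The design~\eqref{eq:design} is no longer justified. We use the two-sample idea of \citet{az2022} instead, with past iterates in place of a posterior. The \emph{two-sample variant} replaces Line~\ref{line:play} of Algorithm~\ref{alg} by the following step.
\begin{quote}
Draw $(i,j)$ uniformly from the $2t-1$ pairs of positive integers with $\max\{i,j\}=t$. Follow $\pi_i$ until reaching a state $x_t$ in layer $h$, and play $a_t=\pi_j(x_t)$.
\end{quote}

\begin{theorem}\label{thm:aux}
Let Assumptions~\ref{ass:real}, \ref{ass:rank}, \ref{ass:emb} and~\ref{ass:aux} hold, and put $\Gamma=d_2\beta/T+\zeta_2^2$. With probability at least $1-\delta$, the two-sample variant satisfies
\[
\frac1T\sum_{t=1}^T\regret(\pi_t)=O\big(H\iota\,(d_1^2\Gamma)^{1/3}+H\sqrt\iota\,\zeta_1\big).
\]
If the Bellman rank is context-free, then on the same event at least $T/4$ of the policies $\pi_t$ have regret $O\big((H\iota)^{3/2}d_1\sqrt\Gamma+H\sqrt\iota\,\zeta_1\big)$.
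\end{theorem}

The proof is in Appendix~\ref{app:aux}. In the exact case the first bound gives sample complexity $\tilde O(H^3d_1^2d_2\ln|\cG|/\epsilon^3)$. For context-free rank, sample $\lceil4\ln(1/\delta)\rceil$ iterates, run each for $O(\epsilon^{-2}\ln(2/\delta))$ episodes, and keep the best. This gives $\tilde O(H^3d_1^2d_2\ln|\cG|/\epsilon^2)$ with failure probability at most $3\delta$.

For contextual rank the good iterates may differ from one context to another, and this selection fails. The next theorem shows that no algorithm avoids the loss.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\epsilon_0>0$ such that the following holds for every integer $d\ge1$ and $\epsilon\le\epsilon_0$, with $k=\lceil4\ln(d/\epsilon)\rceil$. There are classes $\cF\subseteq\cG$ with $\ln|\cG|=O(k^2)$ and a family of MDPs satisfying Assumptions~\ref{ass:real}, \ref{ass:rank}, \ref{ass:emb} and~\ref{ass:aux} exactly, with $H=4$, $d_1=d$ and $d_2=3k+1$. Any algorithm using at most $c_0d^2/(k\epsilon)^3$ episodes returns a policy of expected regret more than $\epsilon$ on some member.
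\end{theorem}

The construction identifies the functions with the points of an affine plane and hides a sparse random set of lines. A pair of functions on a hidden line yields information about the whole line. Each backup depends only on the few hidden lines through one point, so $\cG$ is small. The learner must nevertheless search through about $d^2/\epsilon^2$ pairs, and each test takes about $1/\epsilon$ episodes.

\begin{proposition}\label{prop:none}
For every $N\ge16$ there are a class of size $N$ and a family of single-context MDPs satisfying Assumptions~\ref{ass:real}, \ref{ass:rank} and~\ref{ass:emb} exactly, with $H=4$, $d_1=1$ and $d_2=2$. Any algorithm using at most $N/16-1$ episodes returns a policy of expected regret more than $1/4$ on some member.
\end{proposition}

Both lower bounds are proved in Appendix~\ref{app:lower}.

\section{Proof of Theorem~\ref{thm:main}}

Write $A^{h,c}_{st}=A^{h,c}(f_s,f_t)$. Expectations in this quantity refer to a fresh episode, with the iterates held fixed. Let $\mu_t$ be the law of $(x_t,a_t)$ given the history before round $t$. The first ingredient holds for both exploration rules and is proved in Appendix~\ref{app:conf}.

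\begin{proposition}[Estimation and optimism]\label{prop:conf}
Under Assumptions~\ref{ass:real} and~\ref{ass:aux}, with probability at least $1-\delta$, for all $t\le T$,
\[
\sum_{s<t}\rE_{\mu_s}\BE_{f_t}^2\le4\beta
\qquad\text{and}\qquad
\regret(\pi_t)\le\sqrt{\beta/T}+\sum_{h=1}^H\rE_c\,A^{h,c}_{tt}.
\]
\end{proposition}

The second ingredient bounds the diagonal of a matrix by the entries above it. It is proved in Appendix~\ref{app:pot}. Inequality~\eqref{eq:linear} is needed only for Theorem~\ref{thm:aux}.

\begin{proposition}[Sequential decoupling]\label{prop:pot}
Let $A\in[-2,2]^{T\times T}$ have effective rank $d$ at tolerance $\zeta$. For every $0\le i\le T$,
\begin{equation}\label{eq:square}
\Big(\sum_{t>i}|A_{tt}|\Big)^2\le\iota\Big(5dT+T^2\zeta^2+d\sum_{t>i}\sum_{s<t}A_{st}^2\Big).
\end{equation}
Moreover, with $\tau=\sqrt{1+T\zeta^2/d}$, there are $b_1,\dots,b_T\in[0,1]$ such that $\sum_tb_t^2\le d\iota$ and
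\begin{equation}\label{eq:linear}
|A_{tt}|\le b_t\Big(\tau+2+\sum_{s<t}b_s|A_{st}|\Big)\qquad\text{for all }t.
\end{equation}
\end{proposition}

The third ingredient is the source of the improved rate. It changes the action distribution at the cost of a multiplicative factor, where the analysis of TS$^3$ loses a square root.

\begin{proposition}[Difference design]\label{prop:design}
Let Assumptions~\ref{ass:comp} and~\ref{ass:emb} hold, and put $\alpha=2H\zeta_2+8H\sqrt{d_2}\,\nu$. For all $f\in\cF$ and $x\in\cX$,
\[
\BE_f(x,\pi_f(x))^2\le8d_2\,\rE_{a\sim\rho_x}\BE_f(x,a)^2+5\alpha^2 .
\]
\end{proposition}

\begin{proof}
Given $f\in\cF$, set $f^{(0)}=f$ and choose $f^{(k+1)}\in\cF$ within $\nu$ of $\cT f^{(k)}$. The operator $\cT$ is non-expansive in sup-norm and $\cT^Hf=Q_\star$, so $\|f^{(H)}-Q_\star\|_\infty\le H\nu$. Also, $f^{(k)}-f^{(k+1)}$ is within $\nu$ of $\BE_{f^{(k)}}$. Summing over $k$ gives
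\begin{equation}\label{eq:approxtele}
\Big\|f-Q_\star-\sum_{k=0}^{H-1}\BE_{f^{(k)}}\Big\|_\infty\le2H\nu .
\end{equation}

Fix $x$. Assumption~\ref{ass:emb} gives $\BE_f(x,a)=\langle\phi_a,w_f\rangle$ for $a\in\cA_x$, with $\|w_f\|\le\zeta_2/\sqrt{d_2}$. Let $D=(f-g)(x,\cdot)$ for some $f,g\in\cF$. Applying \eqref{eq:approxtele} to $f$ and $g$ yields a vector $w$ with
\[
\|w\|\le2H\zeta_2/\sqrt{d_2},\qquad |D(a)-\langle\phi_a,w\rangle|\le4H\nu\quad\text{for all }a\in\cA_x .
\]
Following \citet{kw1960}, let $\rho$ maximize $\ln\det(I+\Sigma_\rho)$, where $\Sigma_\rho=\rE_{a\sim\rho}\phi_a\phi_a^\top$. The derivative in the direction of each point mass is nonpositive, which means
\[
\phi_a^\top(I+\Sigma_\rho)^{-1}\phi_a\le\tr\big(\Sigma_\rho(I+\Sigma_\rho)^{-1}\big)\le d_2 .
\]
Write $\|\cdot\|_\rho$ for the $L_2(\rho)$ norm. By Cauchy--Schwarz,
\[
|D(a)|\le4H\nu+\sqrt{d_2}\,\sqrt{\|w\|^2+w^\top\Sigma_\rho w}
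\le4H\nu+2H\zeta_2+\sqrt{d_2}\,(\|D\|_\rho+4H\nu)
\le\sqrt{d_2}\,\|D\|_\rho+\alpha .
\]
Thus $\rho$, which does not depend on $f$ or $g$, has objective value at most $2\alpha^2$ in \eqref{eq:design}. The same is then true of the minimizer $\rho_x$.

Finally, take $g\in\cF$ within $\nu$ of $\cT f$, so that $D$ is within $\nu$ of $\BE_f(x,\cdot)$. For $a\in\cA_x$,
\[
\BE_f(x,a)^2\le2D(a)^2+2\nu^2\le4d_2\|D\|_{\rho_x}^2+4\alpha^2+2\nu^2\le8d_2\|\BE_f(x,\cdot)\|_{\rho_x}^2+4\alpha^2+10d_2\nu^2 ,
\]
and $10d_2\nu^2\le\alpha^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Proposition~\ref{prop:conf}. Jensen's inequality, Proposition~\ref{prop:design} and the definition of $\mu_s$ give, for each $t$,
\[
\frac1H\sum_h\rE_c\sum_{s<t}(A^{h,c}_{st})^2\le8d_2\sum_{s<t}\rE_{\mu_s}\BE_{f_t}^2+5T\alpha^2\le32d_2\beta+5T\alpha^2 .
\]
Apply \eqref{eq:square} with $i=0$ to each matrix $A^{h,c}$, and average over $h$ and $c$. By concavity of the square root,
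\[
\frac1T\sum_t\regret(\pi_t)\le\sqrt{\frac\beta T}+H\sqrt{\iota\Big(\frac{5d_1}T+\zeta_1^2+\frac{32d_1d_2\beta}T+5d_1\alpha^2\Big)} .
\]
Substituting the values of $\alpha$ and $\beta$ proves the theorem.
\end{proof}

\section{Conclusion and Discussion}

For a complete class, an unknown action embedding permits the same $\epsilon^{-2}$ rate as a known one. With only an auxiliary class the optimal rate is $\epsilon^{-3}$, and with neither the sample complexity can be linear in the size of the class.

We have not determined the optimal dependence on $H$, nor the joint dependence on $d_2$ and $\ln|\cG|$ in Theorem~\ref{thm:aux}. The classes in Theorem~\ref{thm:lower} and Proposition~\ref{prop:none} are not products across layers, and we do not know whether those bounds extend to product classes. Our upper bounds use independent contexts, and they do not establish a faster rate for TS$^3$ itself.

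\appendix

\section{Related Work}\label{app:related}

\paragraph{Bellman rank and large action sets.} The guarantees of \citet{jiang2017}, \citet{du2021} and \citet{jin2021} for the ($V$-type) Bellman rank used here scale with the number of actions. So do the near-optimal bounds of \citet{huang2026} for low-rank MDPs. The $Q$-type rank avoids this factor but describes a different family of problems. \citet{bennett2024} treat continuous actions in low-rank MDPs through smoothness.

\paragraph{Posterior sampling.} The closest work is \citet{az2022}, which builds on \citet{zhang2021}. The setting, the two-sample rule and the use of a design at each state come from that paper. It also remarks that one factor of $\ln N$ suffices when features are known and there are no contexts. \citet{mops} use two samples in the model-based setting. \citet{foster2023} and \citet{liu2026} develop the two-timescale estimator further. To our knowledge, none of these later works improves the rate for an unknown embedding.

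\paragraph{Techniques.} Subtracting the best regression loss goes back to \citet{antos2008}, and Proposition~\ref{prop:conf} is the argument of \citet{jin2021} with layers pooled. Proposition~\ref{prop:pot} builds on the elliptical potential lemma \citep{abbasi2011}. Placing hidden random labels on a set too large to revisit is a familiar lower-bound device \citep{sekhari2021,foster2022}. The parts we believe to be new are the use of \eqref{eq:tele} to dispense with features, the nested decoupling in Appendix~\ref{app:aux}, and the constructions in Appendix~\ref{app:lower}.

\section{Proof of Proposition~\ref{prop:conf}}\label{app:conf}

Fix $(g,f)\in\cG\times\cF$. Let $e_s=(g-\cT f)(x_s,a_s)$ and $\xi_s=r_s+f(x'_s)-\cT f(x_s,a_s)$, and set
\[
Y_s(g,f)=(e_s-\xi_s)^2-\xi_s^2,\qquad m_s(g,f)=\rE_{\mu_s}(g-\cT f)^2 .
\]
Given the past and $(x_s,a_s)$, the noise $\xi_s$ has mean zero and lies in an interval of length $2$, so its variance is at most $1$. Also $|e_s|\le2$ and $|Y_s|\le4$. Conditionally on the past, therefore, $\rE Y_s=m_s$ and $\rE Y_s^2=\rE[e_s^4+4e_s^2\xi_s^2]\le8m_s$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
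\[
\rE e^{Y_s/16}\le e^{3m_s/32},\qquad \rE e^{-Y_s/16}\le e^{-m_s/32}.
\]
Ville's inequality and a union bound show that, with probability at least $1-\delta/2$, for all $t$, $g$ and $f$,
\begin{equation}\label{eq:conc}
\frac12\sum_{s<t}m_s-16\Lambda\le\sum_{s<t}Y_s\le\frac32\sum_{s<t}m_s+16\Lambda .
\end{equation}
Note that $L_t(f,f)-L_t(g,f)=\sum_{s<t}(Y_s(f,f)-Y_s(g,f))$. Since $\|\BE_{f_\star}\|_\infty\le2\nu$, this difference is at most $6T\nu^2+32\Lambda=\beta$ when $f=f_\star$. Thus $f_\star\in\cV_t$. For $f\in\cV_t$, choose $g\in\cG$ within $\nu$ of $\cT f$. Then \eqref{eq:conc} gives
\[
\frac12\sum_{s<t}m_s(f,f)\le\beta+32\Lambda+\frac32T\nu^2\le2\beta,
\]
which is the first claim.

By Hoeffding's inequality, with probability at least $1-\delta/2$ we have $|\hat R(f)-\rE f(x^1)|\le\sqrt{\Lambda/(2T)}$ for all $f\in\cF$. As $\hat R(f_t)\ge\hat R(f_\star)$,
\[
R(\pi_\star)-\rE f_t(x^1)\le\nu+\sqrt{2\Lambda/T}\le\sqrt{\beta/T}.
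\]
Telescoping along a trajectory of $\pi_t$, as in \citet{jiang2017}, gives $\rE f_t(x^1)-R(\pi_t)=\sum_h\rE_cA^{h,c}_{tt}$. Adding the last two relations proves the second claim. \qed

\section{Proof of Proposition~\ref{prop:pot}}\label{app:pot}

Write $A_{st}=\langle\psi_s,u_t\rangle$ as in Definition~\ref{def:rank}, and assume $A\ne0$. Project each $\psi_s$ onto the span of $u_1,\dots,u_T$. This preserves $A$. It also preserves the trace condition, because it cannot increase any eigenvalue of $\Sigma_p$. We work in this span, where $U=\sum_tu_tu_t^\top$ is invertible. Define
\[
S_0=TI+U^{-1},\qquad S_t=S_0+\sum_{s\le t}\psi_s\psi_s^\top,\qquad b_t=\|\psi_t\|_{S_t^{-1}}<1 .
\]
Since $u_t^\top U^{-1}u_t\le1$, we have $\|u_t\|_{S_0}\le\tau$.

Let $\Psi=S_T-S_0$ and $M=S_0^{-1/2}\Psi S_0^{-1/2}$. From $S_0\succeq U^{-1}$ we get $\tr M\le\sum_{s,t}A_{st}^2\le4T^2$. From $S_0\succeq TI$ we get
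\[
\tr\big(M(I+M)^{-1}\big)=\tr\big(\Psi(\Psi+S_0)^{-1}\big)\le\tr\big(\Psi(\Psi+TI)^{-1}\big)\le d .
\]
Now $\det S_{t-1}=(1-b_t^2)\det S_t$, and $\ln(1+z)\le\frac z{1+z}(1+\ln(1+z))$ for $z\ge0$. Hence
\[
\sum_tb_t^2\le\ln\det(I+M)\le d\iota .
\]

Cauchy--Schwarz gives $A_{tt}^2\le b_t^2\|u_t\|_{S_t}^2\le b_t^2(\tau^2+4+\sum_{s<t}A_{st}^2)$. Taking square roots, summing over $t>i$ and applying Cauchy--Schwarz again yields \eqref{eq:square}.

For \eqref{eq:linear}, expand
\[
A_{tt}=\psi_t^\top S_t^{-1}S_tu_t=\psi_t^\top S_t^{-1}S_0u_t+\sum_{s\le t}(\psi_t^\top S_t^{-1}\psi_s)A_{st}.
\]
The first term has absolute value at most $b_t\|u_t\|_{S_0}\le b_t\tau$. For $s\le t$ we have $S_t\succeq S_s$, so $|\psi_t^\top S_t^{-1}\psi_s|\le b_tb_s$. The term $s=t$ contributes at most $2b_t$. \qed

\section{Proof of Theorem~\ref{thm:aux}}\label{app:aux}

Work on the event of Proposition~\ref{prop:conf}, and define
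\[
G_i^{h,c}=\sum_{t>i}|A^{h,c}_{it}|,\qquad
J_i^{h,c}=\sum_{t>i}\sum_{j<t}\rE_{x^h\sim\pi_i\mid c}\,\BE_{f_t}(x^h,\pi_j(x^h))^2 .
\]
Each triple $(h,i,j)$ with $i,j<t$ has weight at least $1/(2HT)$ in $\sum_{s<t}\mu_s$. Summing the first bound of Proposition~\ref{prop:conf} over $t$ therefore gives $\frac1H\sum_h\rE_c\sum_iJ_i^{h,c}\le8T^2\beta$.

\paragraph{Decoupling the action.} Fix $i$ and a state $x$. Apply \eqref{eq:square} to the matrix with $(j,t)$ entry $\BE_{f_t}(x,\pi_j(x))$, and average over $x=x^h\sim\pi_i\mid c$. Jensen's inequality gives
\[
(G_i^{h,c})^2\le\iota\big(5d_2T+T^2\zeta_2^2+d_2J_i^{h,c}\big).
\]
Since $\beta\ge5$, it follows that
\begin{equation}\label{eq:G}
\frac1H\sum_h\rE_c\sum_i(G_i^{h,c})^2\le9\iota T^3\Gamma .
\end{equation}

\paragraph{Decoupling the state.} Fix $(h,c)$ and $\gamma>0$, and take the numbers $b_t$ and $\tau$ of Proposition~\ref{prop:pot} for $A^{h,c}$. Call round $t$ \emph{regular} for $(h,c)$ if $b_t^2\le d_1\iota/(\gamma T)$. At most $\gamma T$ rounds are not regular. Sum \eqref{eq:linear} over the regular rounds, exchange the order of summation, and use Cauchy--Schwarz:
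\begin{align*}
\sum_{t\text{ regular}}|A^{h,c}_{tt}|
&\le(\tau+2)\sqrt{Td_1\iota}+\sqrt{\frac{d_1\iota}{\gamma T}}\sum_ib_iG_i^{h,c}\\
&\le(\tau+2)\sqrt{Td_1\iota}+\frac{d_1\iota}{\sqrt{\gamma T}}\Big(\sum_i(G_i^{h,c})^2\Big)^{1/2}=:W^{h,c}.
\end{align*}
By \eqref{eq:G},
\[
\frac1T\sum_h\rE_cW^{h,c}\le H\sqrt\iota\big(3\sqrt{d_1/T}+\zeta_1\big)+3Hd_1\iota^{3/2}\sqrt{\Gamma/\gamma}=:w(\gamma).
\]

\paragraph{Contextual rank.} Each remaining diagonal entry is at most $2$. So the average regret is at most $\sqrt{\beta/T}+w(\gamma)+2H\gamma$. We may assume $d_1^2\Gamma\le1$, since otherwise the claim is trivial. Then $\sqrt{\beta/T}$ and $\sqrt{d_1/T}$ are both at most $(d_1^2\Gamma)^{1/3}$. Taking $\gamma=\iota(d_1^2\Gamma)^{1/3}$ proves the first claim.

\paragraph{Context-free rank.} Now $c$ takes a single value. With $\gamma=1/(2H)$, at least $T/2$ rounds are regular for every $h$. Their average regret is at most $\sqrt{\beta/T}+2w(1/(2H))$. Regret is nonnegative, so at least half of these rounds have regret at most twice this amount. This proves the second claim. \qed

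\section{Proofs of the Lower Bounds in Section~\ref{sec:aux}}\label{app:lower}

\subsection{A common construction}

Let $\cA=[N]=\{1,\dots,N\}$, and let $z\in[N]$ be a secret. Rewards are zero unless specified. To \emph{stop} means to pass through states with zero reward for the remaining layers. The context can be appended to every state without affecting the argument.
\begin{enumerate}[leftmargin=*]
\item At the context, action $b$ leads either to a \emph{rest state} or to a \emph{test state} $(b,y)$.
\item At the rest state, every action pays $\frac12$ and stops. At $(b,y)$, action $b$ pays $\frac12\one[b=z]$ and stops. An action $a\ne b$ leads to a state $v\in\{-1,0,1\}^N$ with $\rE[v_z\mid b,y,a]=0$.
\item At $v$, action $e$ leads to $(v,e)$.
\item At $(v,e)$, every action pays $\frac12(1-v_z)\one[e=z]$.
\end{enumerate}
The transition laws in the first two steps are specified below.

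The class is $\cF=\{f_g:g\in[N]\}$. The function $f_g$ equals $\frac12$ at contexts and at the rest state, and $0$ after stopping. Elsewhere,
\[
f_g((b,y),a)=\begin{cases}\frac12\one[b=g]&a=b,\\ \frac12&a\ne b,\end{cases}
\qquad f_g(v,e)=f_g((v,e),\cdot)=\tfrac12(1-v_g)\one[e=g].
\]
The policy that always plays $g$ is greedy for $f_g$, and we take it as $\pi_{f_g}$. Appendix~\ref{app:ties} shows that this choice among ties is inessential.

We have $f_g(x)=\frac12$ on layer 2 and $f_g(v)=\frac12(1-v_g)$. Thus the Bellman errors at test states are
\begin{equation}\label{eq:errors}
\BE_{f_g}((b,y),a)=\begin{cases}\frac12(\one[b=g]-\one[b=z])&a=b,\\ \frac12\rE[v_g\mid b,y,a]&a\ne b.\end{cases}
\end{equation}
The only other nonzero errors occur at the states $(v,e)$. There they do not depend on the action, so the embedding has rank at most one, and no policy $\pi_{f_b}$ reaches these states. All errors of $f_z$ vanish, so $f_z=Q_\star$ and $R(\pi_\star)=\frac12$. It remains to check Assumptions~\ref{ass:rank} and~\ref{ass:emb} in layer 2.

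In both proofs $z$ is uniform on $[N]$. The algorithm runs for $T$ episodes, and we execute its output policy in episode $T+1$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $p=4\epsilon$. By Bertrand's postulate there is a prime $q$ with $d/(24k\epsilon)\le q\le d/(12k\epsilon)$. For small enough $\epsilon_0$ we have $q\ge\max\{17,k\}$ and $k\ge3$. Let $N=q^2$ and identify $[N]$ with the affine plane $\mathbb F_q^2$. Each line has $q$ points, each point lies on $q+1$ lines, and distinct points $a,b$ lie on a unique line $\overline{ab}$.

\paragraph{The instances.} Form a set $\cL$ by including each line independently with probability $k/(q+1)$. Let $\deg(b)$ count the lines of $\cL$ through $b$. It is binomial with mean $k$. Call $\cL$ \emph{good} if $1\le\deg(b)\le3k$ for all $b$. By a Chernoff bound and a union bound, $\cL$ is good with probability at least $1-2q^2e^{-k}\ge1-2q^{-2}$. Only good sets define instances.

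A good set has $|\cL|\le3kq$, so $p|\cL|\le d$. Hence there is a random subset $S\subseteq\cL$ of size at most $d$ that contains each line of $\cL$ with probability exactly $p$. To obtain it, draw $m=\min\{d,|\cL|\}$ lines without replacement and keep each with probability $p|\cL|/m$.

The context $c$ is uniform on $[n]$, for a large $n$. Each context has an independent hidden label $(S_c,\sigma^c)$, where $S_c$ is distributed as $S$ and $\sigma^c$ is an independent uniform element of $\{\pm1\}^N$. An instance consists of $\cL$, $z$ and these labels. Its transitions are as follows.
\begin{itemize}[leftmargin=*]
\item After action $b$ at $c$, an unobserved line $l$ is drawn uniformly among the lines of $\cL$ through $b$. If $l\notin S_c$, the next state is the rest state. Otherwise it is $(b,y)$ with $y\in\{\pm1\}^N$. Here $y_g=\sigma^c_b\sigma^c_g$ for $g\in l\setminus\{b\}$, and all other coordinates are fresh uniform signs.
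\item After action $a\ne b$ at $(b,y)$, the next state is given by
\begin{equation}\label{eq:v}
v_g=y_g\,\one[\overline{ab}\in\cL]\,\one[g\in\overline{ab}]\,\one[g\ne z].
\end{equation}
\end{itemize}

\paragraph{Bellman rank.} Condition on a drawn line $l\in S_c$ through $b$, and consider $\BE_{f_g}((b,y),g)$. If $g\in l\setminus\{b\}$, then $\overline{gb}=l$, and the error is $\frac12\sigma^c_b\sigma^c_g\one[g\ne z]$ by \eqref{eq:errors}. The same formula holds for $g=b$. If $g\notin l$, the error has mean zero because $y_g$ does. Therefore
\[
A^{2,c}(f_b,f_g)=\frac12\sum_{l\in S_c}\frac{\sigma^c_b\one[b\in l]}{\deg(b)}\cdot\sigma^c_g\one[g\in l]\one[g\ne z],
\]
which has rank at most $|S_c|\le d$.

\paragraph{Embedding.} At $(b,y)$, the vector of errors of an action $a\ne b$ depends only on $\overline{ab}$ and vanishes unless this line is in $\cL$. Counting the action $b$ as well, the rank is at most $\deg(b)+1\le3k+1$.

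\paragraph{Auxiliary class.} In layer 1, $\cT f_g=\frac12$ regardless of the labels. By \eqref{eq:errors} and \eqref{eq:v}, the rest of $\cT f_g$ is determined by $g$, $z$ and the at most $3k$ lines of $\cL$ through $g$. Let $\cG$ consist of $\cF$ and all backups arising in all instances. Then $|\cG|\le N+N^2(q+2)^{3k}$, so $\ln|\cG|=O(k^2)$.

\paragraph{A reference process.} First redraw the hidden label in every episode. The modified process can be coupled with the true one until a context repeats, so this changes the law of $T+1$ episodes by at most $(T+1)^2/n$ in total variation. In the modified process, each episode reaches a test state with probability $p$, whatever $b$, $\cL$, $z$ and the history are. Given that it does, $y$ is uniform on $\{\pm1\}^N$, because the products $\sigma_b\sigma_g$ for $g\ne b$ are independent uniform signs.

Define the \emph{reference process} by using this same law in the first step, omitting the factor $\one[g\ne z]$ from \eqref{eq:v}, and paying no reward in episodes that reach a test state. It is defined for every $\cL$, good or not, and it does not involve $z$.

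In the reference process, say that a test episode \emph{exposes} its first three actions $b,a,e$. If $a\ne b$ and $\overline{ab}\in\cL$, it also exposes every point of $\overline{ab}$. For good $\cL$, couple the modified and reference processes by sharing the contexts, the test indicators, the vectors $y$ and the learner's randomness. They then agree as long as $z$ has not been exposed.

\paragraph{Counting exposed points.} Consider the reference process with $\cL$ unconditioned. The learner's observations depend on $\cL$ only through whether each queried line $\overline{ab}$ belongs to it. A line not queried before belongs to $\cL$ with conditional probability $k/(q+1)$. A line queried before exposes no new points. Each episode therefore exposes at most $p(3+k)\le2kp$ new points in expectation.

Let $E$ be the event that episode $T+1$ reaches a test state. It has probability $p$ and is independent of $\cL$ and of the earlier episodes. That episode exposes at most $q+3$ points. Let $Z$ be the event that $z$ has been exposed by its end. Since $z$ is uniform and independent of the reference process,
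\[
\Pr(E\cap Z)\le p\,\frac{2kpT+q+3}{q^2}.
\]
In the modified process, the last return is $\frac12$ outside $E$, is $0$ on $E\setminus Z$, and is at most $1$ on $E\cap Z$. Returning to the true process, for $T\le q^2/(16kp)$ the output policy $\hat\pi$ satisfies
\[
\rE\big[\one[\cL\text{ good}]\regret(\hat\pi)\big]\ge p\Big(\frac{1-2q^{-2}}2-\frac18-\frac{q+3}{q^2}\Big)-\frac{(T+1)^2}n .
\]
The term in parentheses exceeds $0.3$ because $q\ge17$. For large $n$ the right side thus exceeds $p/4=\epsilon$, so some instance has expected regret more than $\epsilon$. Finally, $q^2/(16kp)\ge d^2/(36864\,k^3\epsilon^3)$. \qed

\subsection{Proof of Proposition~\ref{prop:none}}

There is one context, and action $b$ always leads to $(b,y)$ with $y$ uniform on $[N^2]$. Each $y$ has an independent uniform hidden label $\sigma^y\in\{\pm1\}^N$. After an action $a\ne b$, set $v_g=\sigma^y_a\sigma^y_g$ for $g\ne z$, and let $v_z$ be a fresh uniform sign.

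By \eqref{eq:errors}, $\BE_{f_g}((b,y),g)=\frac12\one[g\ne z]$ for all $b$, $g$ and $y$, so the Bellman rank is one. At $(b,y)$, the vectors of errors of all actions $a\ne b$ are multiples of $(\sigma^y_g\one[g\ne z])_g$. So the embedding has rank at most two.

Redrawing the label in every episode costs at most $(T+1)^2/N^2\le1/256$ in total variation. After this change, an action $a\notin\{b,z\}$ produces $v_a=1$ and independent uniform signs in all other coordinates. Let the reference process use this law for every $a\ne b$ and pay no rewards. It does not involve $z$, and it can be coupled with the modified process until $z$ is played in one of the first three steps of an episode. This happens within $T+1$ episodes with probability at most $3(T+1)/N\le3/16$. The expected last return is therefore at most $3/16+1/256<1/4$, whereas $R(\pi_\star)=\frac12$. \qed

\subsection{Removing ties}\label{app:ties}

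The greedy actions can be made unique. For small $\eta>0$, let $s_g(a)=\eta(1+\cos(2\pi(a-g)/N))$, which has its unique maximum $2\eta$ at $a=g$. On layer $h$, replace $f_g$ by $\frac12f_g+s_g(a)+2\eta(4-h)$. At every state, replace the reward $r$ by $\frac12r$ plus a bonus of $\frac18$, paid with probability $8s_z(a)$.

The new Bellman error is $\frac12\BE_{f_g}+s_g(a)-s_z(a)$. Realizability is preserved, $d_1$ grows by at most one, $d_2$ grows by at most two, and backups are determined by the same data as before. Every policy keeps at least half of its regret. With probability $1-O(\eta T)$ no bonus is observed. For small $\eta$, both lower bounds therefore hold with the regret thresholds halved.

\section{Proof of Proposition~\ref{prop:bandit}}\label{app:bandit}

Let $K=d_1d_2$, $\Delta=4\epsilon$ and $\cA=[d_2]$. The context $c$ is uniform on $[m]$. The parities of the first $H-1$ actions select one of the $d_1$ leaves of a binary tree, and the last action selects one of $d_2$ arms at that leaf. An instance is a vector $z\in[K]^m$. The only reward is the last one, which is Bernoulli with mean $\frac12+\Delta$ for arm $z_c$ and mean $\frac12$ otherwise.

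Let $\cF$ contain every function that agrees on each layer with the $Q_\star$ of some instance, where the instance may vary with the layer. Then $N\le K^{mH}$. The transitions do not depend on $z$, so $\cF$ is closed under the backups of every instance. Each context has at most $d_1$ states per layer and there are $d_2$ actions, which gives Assumptions~\ref{ass:rank} and~\ref{ass:emb}.

We follow the argument of \citet{auer2002}. Draw $z$ uniformly and fix $c$. Condition on the other coordinates of $z$. Let $P_j$ be the law of the data when $z_c=j$, and $P_0$ its law when all arms at $c$ have mean $\frac12$. Each pull of arm $j$ at $c$ contributes $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$ to $\mathrm{KL}(P_0\|P_j)$. Hence $\sum_j\mathrm{KL}(P_0\|P_j)\le4\Delta^2T/m$. By the inequalities of Pinsker and Jensen, the output selects $z_c$ at $c$ with probability at most
\[
\frac1K+\sqrt{\frac{2\Delta^2T}{mK}}\le\frac34\qquad\text{when }T\le\frac{mK}{512\epsilon^2}.
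\]
Averaging over $c$, the expected regret is at least $\Delta/4=\epsilon$. \qed

\end{document}
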